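\documentclass[]{article}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\Cmf}{\mathcal{C}_{\mathrm{mf}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Multifidelity Proper Orthogonal Decomposition\\ as a Monte Carlo Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Aretz and Willcox for multifidelity proper orthogonal decomposition (MFPOD).
MFPOD estimates the second-moment operator of an expensive model by combining its snapshots with those of cheaper models.
The theorem says that, for fixed integer sampling ratios, the mean squared Hilbert-Schmidt error of this estimate equals a constant divided by the number $m_0$ of high-fidelity snapshots.
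Because the models share samples, earlier arguments pass through the covariances between overlapping sample means.
We sort the samples by their index modulo $m_0$ instead.
This exhibits the MFPOD operator as the average of $m_0$ independent copies of one random operator, and the theorem becomes the error formula of ordinary Monte Carlo sampling.
The proof needs no basis expansion, no covariance between models, and no multifidelity variance formula.
Two separate short arguments recover the explicit value of the constant and the error bounds for the eigenvalues and modes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We give an elementary proof of the convergence theorem for multifidelity proper orthogonal decomposition (MFPOD), a method due to Aretz and Willcox \cite{aretz2026}.
The proper orthogonal decomposition (POD, \cite{sirovich1987}) extracts a reduced space from snapshots of a model by computing the dominant eigenfunctions of their empirical second-moment operator.
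When few high-fidelity snapshots are affordable, MFPOD corrects this operator with control variates built from low-fidelity snapshots, as in the multifidelity Monte Carlo (MFMC) method \cite{ng2014, peherstorfer2016}.
The main theorem, \cite[Theorem~1]{aretz2026}, states that the corrected operator has mean squared error (MSE) exactly $\gamma/m_0$ in the Hilbert-Schmidt norm, where $m_0$ counts the high-fidelity snapshots and $\gamma<\infty$ does not depend on $m_0$.

The obstacle in the analysis is that the estimator combines sample means over nested sample sets, and these means are correlated.
The established route computes their pairwise covariances \cite[Lemma~3.2]{peherstorfer2016} and collects them into the scalar MFMC variance formula \cite[Lemma~3.3]{peherstorfer2016}.
Its extensions to vectors \cite{dai2026, quaglino2019} and to covariance matrices \cite[Corollary~3.3]{maurais2023} either sum the scalar formula over components or repeat the covariance expansion for vector-valued outputs; they cover the finite-dimensional case of the theorem.
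To reach a separable Hilbert space, the proof in \cite{aretz2026} expands the operator in an eigenbasis, applies the scalar formula to each matrix entry, rearranges the result into non-negative terms, and shows that the resulting double series converges.

Our proof avoids these correlations by splitting the samples into $m_0$ independent batches with one high-fidelity snapshot each.
Batching is a classical device in simulation, and the closest use of it that we know is by Pham and Gorodetsky \cite[Sections~2.4.2 and~2.4.4]{pham2022}.
In order to study estimated weights, they average control variate and approximate control variate estimators over independent batches, and they note for the former that the average coincides with the estimator on the pooled sample.
We use this identity in the opposite direction, to take a given nested estimator apart.
Independent summands also appear in the multifidelity active subspace estimator of \cite{lam2020}, which has disjoint sample sets by design, and in \cite{schaden2020}, where samples are grouped by the set of models evaluated on them.
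Our batches cut across those groups, which makes them identically distributed as well as independent.

What this paper adds is the observation that one reindexing of a finite sum reduces \cite[Theorem~1]{aretz2026}, under its original hypotheses, to the variance of an ordinary sample mean.
The covariance lemma, the MFMC variance formula, the eigenbasis, and the double series all drop out.
For completeness we also derive the formula for $\gamma$ and the spectral bounds of \cite{aretz2026}.
These supplements rest on known ideas: the symmetry behind the backward martingale property of sample means \cite{durrett2019}, and the curvature argument of Vu and Lei \cite[Lemma~4.2 and Corollary~4.1]{vu2013}.
Both are proved in full, and neither enters the proof of the theorem.

Section~\ref{sec:mfpod} fixes the notation and recalls the MFPOD operator.
Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conclusion} sums up.
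The proofs are collected in Appendix~\ref{sec:appendix}.

\section{Multifidelity Proper Orthogonal Decomposition}
\label{sec:mfpod}

This section writes the POD and MFPOD operators in terms of sample means of Hilbert-Schmidt operators.

\subsection{Second-moment operator}

Let $H$ be a real separable Hilbert space.
Let $\theta, \theta_1, \theta_2, \dots$ be independent and identically distributed (i.i.d.)\ parameters with law $\mu$ on an arbitrary measurable space.
The high-fidelity model $u_0$ and the low-fidelity models $u_1, \dots, u_L$ are measurable maps from this space to $H$.

The Hilbert-Schmidt operators on $H$ form a separable Hilbert space $\HS$, with inner product $(\cdot,\cdot)_{\HS}$.
For $u \in H$, the operator $u \otimes u : v \mapsto (u,v)_H\, u$ depends continuously on $u$ and has norm $\|u \otimes u\|_{\HS} = \|u\|_H^2$.
We set
\begin{align}\label{eq:F}
    F_\ell(\theta) := u_\ell(\theta) \otimes u_\ell(\theta),
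    \qquad \text{so that} \qquad
    \E\big[\|F_\ell(\theta)\|_{\HS}^2\big] = \E\big[\|u_\ell(\theta)\|_H^4\big].
\end{align}
The quantity to be estimated is the second-moment operator $\Cop := \E[F_0(\theta)]$, which acts as $\Cop v = \E[(u_0(\theta), v)_H\, u_0(\theta)]$.

\subsection{POD operator}

For an $\HS$-valued function $G$ of the parameter, denote the mean over the first $m$ samples by
\begin{align*}
    A_m G := \frac{1}{m} \sum_{i=1}^m G(\theta_i).
\end{align*}
Single-fidelity POD approximates $\Cop$ by $A_m F_0$, and its error follows from the usual Monte Carlo computation.
Write $\Var[X] := \E[\|X - \E[X]\|_{\HS}^2]$.
If $X_1, \dots, X_m$ are i.i.d.\ and square-integrable in $\HS$, then
\begin{align}\label{eq:mc}
    \Var\bigg[\frac{1}{m} \sum_{k=1}^m X_k\bigg]
    = \frac{1}{m^2} \sum_{k,k'=1}^m \E\big[(X_k - \E[X_k],\, X_{k'} - \E[X_{k'}])_{\HS}\big]
    = \frac{\Var[X_1]}{m},
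\end{align}
since the terms with $k \neq k'$ vanish by independence and Fubini's theorem.

\subsection{Multifidelity POD operator}

Given sample sizes $1 \le m_0 < m_1 < \dots < m_L$ and deterministic weights $\alpha_1, \dots, \alpha_L \in \mathbb{R}$, the MFPOD operator of \cite[Equation~(14)]{aretz2026} reads
\begin{align}\label{eq:Cmf}
    \Cmf := A_{m_0} F_0 + \sum_{\ell=1}^L \alpha_\ell \big( A_{m_\ell} F_\ell - A_{m_{\ell-1}} F_\ell \big).
\end{align}
It is self-adjoint and of finite rank, but may be indefinite.
All $2L+1$ means in \eqref{eq:Cmf} draw on the same sequence of samples.

\section{Analysis}
\label{sec:analysis}

We first state the convergence theorem and describe its proof.
We then evaluate its constant and pass from the operator to its eigenvalues and modes.

\begin{theorem}[{\cite[Theorem~1]{aretz2026}}]\label{thm:main}
    Suppose that $\E[\|u_\ell(\theta)\|_H^4] < \infty$ for $0 \le \ell \le L$.
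    Fix real weights $\alpha_1, \dots, \alpha_L$ and integers $1 = q_0 < q_1 < \dots < q_L$, and write $\Cmf(m_0)$ for the operator \eqref{eq:Cmf} with $m_\ell = q_\ell m_0$.
    Then $\gamma := \E[\|\Cmf(1) - \Cop\|_{\HS}^2]$ is finite, and
    \begin{align}\label{eq:main}
        \E\big[\|\Cmf(m_0) - \Cop\|_{\HS}^2\big] = \frac{\gamma}{m_0}
        \qquad \text{for every } m_0 \in \mathbb{N}.
    \end{align}
    Hence $\|\Cmf(m_0) - \Cop\|_{\HS}^2$ tends to zero in probability as $m_0 \to \infty$.
\end{theorem}

\begin{proof}
    See Appendix~\ref{sec:appendix}.
\end{proof}

The idea is to write the samples row by row into an array with $m_0$ columns.
For $m_0 = 3$ and $(q_0, q_1, q_2) = (1,2,4)$, the array is
\begin{align*}
    \begin{array}{ccc|l}
        \text{batch } 1 & \text{batch } 2 & \text{batch } 3 & \text{models evaluated} \\ \hline
        \theta_1 & \theta_2 & \theta_3 & u_0,\ u_1,\ u_2 \\
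        \theta_4 & \theta_5 & \theta_6 & u_1,\ u_2 \\
        \theta_7 & \theta_8 & \theta_9 & u_2 \\
        \theta_{10} & \theta_{11} & \theta_{12} & u_2
    \end{array}
\end{align*}
Each mean in \eqref{eq:Cmf} runs over complete rows, so it may be taken within each column first and across the columns afterwards.
A single column is exactly the input needed for $\Cmf(1)$.
Thus $\Cmf(m_0)$ is the average of $m_0$ independent copies of $\Cmf(1)$, and \eqref{eq:main} is an instance of \eqref{eq:mc}.
The correlations between models stay inside the columns, where they affect only the value of $\gamma$.

That value is not part of the statement of \cite[Theorem~1]{aretz2026}, but the proof given there produces it, and it is useful for choosing weights and sample sizes.
The next proposition recovers it by a symmetry argument that does not require integer ratios.

\begin{proposition}\label{prop:gamma}
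    Under the moment assumption of Theorem~\ref{thm:main}, the operator \eqref{eq:Cmf} satisfies
    \begin{align}\label{eq:gamma}
        \E\big[\|\Cmf - \Cop\|_{\HS}^2\big]
        = \frac{\Var[F_0(\theta)]}{m_L}
        + \sum_{\ell=1}^L \bigg(\frac{1}{m_{\ell-1}} - \frac{1}{m_\ell}\bigg) \Var\big[F_0(\theta) - \alpha_\ell F_\ell(\theta)\big]
    \end{align}
    for all sample sizes $1 \le m_0 < \dots < m_L$.
    The choice $m_\ell = q_\ell$ gives $\gamma$.
\end{proposition}

\begin{proof}
    See Appendix~\ref{sec:appendix}.
\end{proof}

Identity \eqref{eq:gamma} is the Hilbert space form of the MFMC variance formula of \cite{peherstorfer2016}.
By Parseval's identity, each variance in it is the sum of the variances of the matrix entries in any orthonormal basis of $H$, which is how $\gamma$ is expressed in \cite{aretz2026}.

We turn to the consequences for the reduced space.
Fix an integer $1 \le r < \dim H$.
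Let $\{v_j^*\}$ be an orthonormal eigenbasis of $\Cop$ with eigenvalues $\lambda_1^* \ge \dots \ge \lambda_r^* \ge \lambda_{r+1}^* = \sup_{j>r} \lambda_j^*$.
Let $\{v_j\}$ be a measurably chosen orthonormal eigenbasis of $\Cmf(m_0)$ with eigenvalues $\lambda_1 \ge \dots \ge \lambda_r \ge \sup_{j>r} \lambda_j$.
Denote by $\Pi_*$ and $\Pi$ the orthogonal projections onto $\mathrm{span}(v_1^*, \dots, v_r^*)$ and $\mathrm{span}(v_1, \dots, v_r)$.
We measure the distance between these spaces by
\begin{align}\label{eq:s}
    s := \sum_{j=1}^r \|v_j - \Pi_* v_j\|_H^2
    = \sum_{j=1}^r \|v_j^* - \Pi v_j^*\|_H^2
    = \frac{1}{2} \|\Pi - \Pi_*\|_{\HS}^2 \in [0, r],
\end{align}
where all three expressions equal $r - (\Pi, \Pi_*)_{\HS}$.

\begin{proposition}\label{prop:spectral}
    In the setting of Theorem~\ref{thm:main},
    \begin{align}\label{eq:eigvals}
        \E\bigg[\bigg(\sum_{j=1}^r \lambda_j - \sum_{j=1}^r \lambda_j^*\bigg)^2\bigg] \le \frac{r\gamma}{m_0}.
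    \end{align}
    If the gap $\delta := \lambda_r^* - \lambda_{r+1}^*$ is positive, then
    \begin{align}\label{eq:eigvecs}
        \E[s] \le \frac{2\gamma}{m_0 \delta^2}
        \qquad \text{and} \qquad
        \E[s^2] \le \frac{2 r \gamma}{m_0 \delta^2}.
    \end{align}
\end{proposition}

\begin{proof}
    See Appendix~\ref{sec:appendix}.
\end{proof}

The bound \eqref{eq:eigvals} and the second bound in \eqref{eq:eigvecs} are those stated in \cite[Proposition~1]{aretz2026}.
For the latter, the inequalities displayed in \cite{aretz2026} combine to give the factor $4$; the argument of Vu and Lei confirms the stated factor $2$.
It also gives the first bound in \eqref{eq:eigvecs}, which improves on the order $m_0^{-1/2}$ for $\E[s]$ implied by the second.

\begin{remark}
    For $H = \mathbb{R}^n$ and $L = 1$, the norm in \eqref{eq:main} is the Frobenius norm, and the $k$-th batch contributes the matrix
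    \begin{align*}
        X_k = u_0(\theta_k) u_0(\theta_k)^\top
        - \alpha_1 u_1(\theta_k) u_1(\theta_k)^\top
        + \frac{\alpha_1}{q_1} \sum_{j=0}^{q_1 - 1} u_1(\theta_{k + j m_0}) u_1(\theta_{k + j m_0})^\top .
    \end{align*}
    The average of $X_1, \dots, X_{m_0}$ equals the MFPOD matrix for every draw of the samples.
    The batches therefore require no change to the algorithm.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With fixed weights and integer sampling ratios, the MFPOD operator is an ordinary Monte Carlo average whose summands are MFPOD operators with a single high-fidelity snapshot.
This observation proves the convergence theorem of Aretz and Willcox, including the exact equality for the MSE, in any separable Hilbert space and under fourth moments alone.
Like the theorem itself, the argument treats deterministic weights.
Weights fitted to the snapshots couple the batches and call for a separate analysis.

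\appendix
\section{Proofs}\label{sec:appendix}

We prove the three results in the order stated.
The proof of Theorem~\ref{thm:main} uses nothing beyond Section~\ref{sec:mfpod}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operator $\Cmf(1)$ is a finite linear combination of the $F_\ell(\theta_i)$, so it is square-integrable by \eqref{eq:F}.
Its mean is $\Cop$, because each difference in \eqref{eq:Cmf} has mean zero.
Hence $\gamma = \Var[\Cmf(1)] < \infty$.

For $k = 1, \dots, m_0$, let $X_k$ be the operator $\Cmf(1)$ computed from the samples $\theta_k, \theta_{k+m_0}, \dots, \theta_{k+(q_L-1)m_0}$ in place of $\theta_1, \theta_2, \dots, \theta_{q_L}$.
These batches are disjoint, so $X_1, \dots, X_{m_0}$ are i.i.d.\ copies of $\Cmf(1)$.
For $1 \le q \le q_L$ and $0 \le \ell \le L$, writing $i = k + j m_0$ gives
\begin{align*}
    \frac{1}{q m_0} \sum_{i=1}^{q m_0} F_\ell(\theta_i)
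    = \frac{1}{m_0} \sum_{k=1}^{m_0} \bigg( \frac{1}{q} \sum_{j=0}^{q-1} F_\ell(\theta_{k + j m_0}) \bigg).
\end{align*}
Applied to every mean in \eqref{eq:Cmf}, this identity yields
\begin{align*}
    \Cmf(m_0) = \frac{1}{m_0} \sum_{k=1}^{m_0} X_k .
\end{align*}
By \eqref{eq:mc}, this average has mean $\Cop$ and variance $\gamma / m_0$, which is \eqref{eq:main}.
Markov's inequality then gives $\mathbb{P}(\|\Cmf(m_0) - \Cop\|_{\HS}^2 \ge \varepsilon) \le \gamma / (m_0 \varepsilon) \to 0$ for every $\varepsilon > 0$.
\end{proof}

To evaluate the constant, we split the error into orthogonal parts.

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Let $m < n \le m_L$, and let $G(\theta)$ be square-integrable in $\HS$.
Let $Y$ be a square-integrable $\HS$-valued function of the samples that is symmetric in $\theta_1, \dots, \theta_n$.
Exchanging two of these samples changes neither $Y$ nor the joint law.
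Thus $\E[(G(\theta_i), Y)_{\HS}]$ takes the same value for all $i \le n$, and so
\begin{align}\label{eq:orth}
    \E\big[(A_m G - A_n G,\, Y)_{\HS}\big] = 0 .
\end{align}
For $Y = A_n G - \E[G(\theta)]$, the Pythagorean theorem and \eqref{eq:mc} give
\begin{align}\label{eq:increment}
    \E\big[\|A_m G - A_n G\|_{\HS}^2\big]
    = \Var[A_m G] - \Var[A_n G]
    = \bigg(\frac{1}{m} - \frac{1}{n}\bigg) \Var[G(\theta)] .
\end{align}
Now set $G_\ell := F_0 - \alpha_\ell F_\ell$.
Telescoping the means of $F_0$ turns \eqref{eq:Cmf} into
\begin{align*}
    \Cmf - \Cop = \sum_{\ell=1}^L \big( A_{m_{\ell-1}} G_\ell - A_{m_\ell} G_\ell \big) + \big( A_{m_L} F_0 - \Cop \big).
\end{align*}
Every term after the $\ell$-th is symmetric in $\theta_1, \dots, \theta_{m_\ell}$, so the $L+1$ terms are pairwise orthogonal by \eqref{eq:orth}.
Adding their mean squared norms, given by \eqref{eq:increment} and \eqref{eq:mc}, proves \eqref{eq:gamma}.
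\end{proof}

Finally, we deduce the spectral bounds from Theorem~\ref{thm:main}.
Inequality \eqref{eq:curvature} below is the curvature lemma of \cite{vu2013}, which we prove for possibly indefinite operators on $H$.

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Let $T \in \HS$ be self-adjoint, with orthonormal eigenbasis $\{e_j\}$ and eigenvalues $\tau_1 \ge \dots \ge \tau_r \ge \bar\tau := \sup_{j>r} \tau_j$.
Let $P$ be the orthogonal projection onto $\mathrm{span}(e_1, \dots, e_r)$, and let $Q$ be any orthogonal projection of rank $r$.
The numbers $p_j := \|Q e_j\|_H^2$ lie in $[0,1]$ and sum to $r$, so
$\sum_{j \le r} (1 - p_j) = \sum_{j > r} p_j = r - (P, Q)_{\HS}$.
Therefore
\begin{align}\label{eq:curvature}
    (T, P - Q)_{\HS}
    = \sum_{j \le r} \tau_j (1 - p_j) - \sum_{j > r} \tau_j p_j
    \ge (\tau_r - \bar\tau) \big( r - (P, Q)_{\HS} \big).
\end{align}
Abbreviate $\Cmf := \Cmf(m_0)$ and $\mathcal{E} := \Cop - \Cmf$.
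Taking $T = \Cop$ and $T = \Cmf$ in \eqref{eq:curvature} shows that
\begin{align}\label{eq:two}
    (\Cop, \Pi_* - \Pi)_{\HS} \ge \delta s \ge 0
    \qquad \text{and} \qquad
    (\Cmf, \Pi - \Pi_*)_{\HS} \ge 0 .
\end{align}
Since $\sum_{j \le r} \lambda_j^* = (\Cop, \Pi_*)_{\HS}$ and $\sum_{j \le r} \lambda_j = (\Cmf, \Pi)_{\HS}$, it follows that
\begin{align*}
    (\mathcal{E}, \Pi)_{\HS} \le \sum_{j=1}^r \lambda_j^* - \sum_{j=1}^r \lambda_j \le (\mathcal{E}, \Pi_*)_{\HS} .
\end{align*}
By the Cauchy-Schwarz inequality, both outer terms are at most $\sqrt{r}\, \|\mathcal{E}\|_{\HS}$ in absolute value.
Together with \eqref{eq:main}, this proves \eqref{eq:eigvals}.

Adding the two inequalities in \eqref{eq:two} and using \eqref{eq:s}, we obtain
\begin{align*}
    \delta s \le (\mathcal{E}, \Pi_* - \Pi)_{\HS} \le \sqrt{2s}\, \|\mathcal{E}\|_{\HS} .
\end{align*}
If $\delta > 0$, then $s \le 2 \|\mathcal{E}\|_{\HS}^2 / \delta^2$, and \eqref{eq:main} gives the first bound in \eqref{eq:eigvecs}.
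The second follows from $s^2 \le r s$.
\end{proof}

\end{document}
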